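\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{exa}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ac}{\mathcal{A}}
\newcommand{\bc}{\mathcal{B}}
\newcommand{\ec}{\mathcal{E}}
\newcommand{\ic}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{^{(n)}}

\title{A short proof of the convolution theorem for typical encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Kupsa's theorem on coordinate-wise encodings of a finite-valued random vector whose sub-vectors have information functions of small mean fluctuation. Apart from a doubly exponentially small proportion of the encodings, the output again has small mean fluctuation, and its entropy profile is near the convolution of the profiles of the source and of the output alphabets. The proof treats all coordinates at once, by the inequalities of Jensen and McDiarmid. It recovers the theorem with its constants, removes one assumption and sharpens the bounds. We deduce the asymptotic versions, including the one for asymptotically mean stationary sources with ergodic mean, and correct their exponent for sources of very small entropy rate.
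\end{abstract}

\maketitle

\section{Introduction}

Suppose that several correlated sources are encoded separately, each into an alphabet of a given size. The joint entropy of any group of outputs is limited both by the entropies of the sources and by the sizes of the alphabets. These limits combine into one bound, the convolution of two polymatroids. Matúš \cite{Ma07} showed that the bound is asymptotically attained for memoryless sources. Matúš and Kupsa \cite{MK10} proved that, for a bivariate ergodic source, doubly exponentially few encodings miss it. Kupavskii and Terekhov \cite{KT26} have recently streamlined Matúš's proof of a related existence result on free expansions of almost entropic polymatroids.

The general theorem on typical encodings is due to Kupsa \cite[Theorem 2]{Ku20}. It is an explicit estimate for a single random vector of any dimension, in which some of the coordinates may be left unencoded. Its proof is an induction over the encoded coordinates. Each step passes to conditional distributions, truncates them to typical sets, and applies a colouring lemma of Matúš for every typical value of the condition. The equipartition property has to be carried through the induction, and each step replaces the relative error by a multiple of its square root.

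Here we prove the theorem without induction, conditional distributions of the source or typical sets. The proof consists of three independent observations.
\begin{enumerate}
\item By Jensen's inequality, the output entropy averaged over all encodings is nearly as large as the convolution.
\item Changing the code of a letter of probability $p$ changes the output entropy by at most the binary entropy of $p$. By McDiarmid's inequality, the output entropy is therefore seldom far below its average, whatever the source.
\item The fluctuation of the output is bounded, for \emph{every} encoding, in terms of that of the source and the gap between the output entropy and the convolution. So it needs no probabilistic argument of its own.
\end{enumerate}
Kupsa's theorem is stated as Theorem \ref{thm:kupsa}, and the sharper estimate given by our proof as Theorem \ref{thm:sharp}. Theorems \ref{thm:seq} and \ref{thm:ams} are the asymptotic consequences. All the work is done in Section \ref{sec:proofs}, which uses no result of \cite{Ku20} or \cite{Ma07}.

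The tools are known. The first observation is the collision computation behind the leftover hash lemma \cite{ILL89}, which was combined with Jensen's inequality to bound Shannon entropy in \cite{BBCM95}. Versions for several sources appear in \cite{Wu07,YAG14,Ya14}. The closest in method is the work of Yang \cite[Theorem 3.6 and Lemma 4.1]{Ya14}, who follows this computation by McDiarmid's inequality and obtains a doubly exponential bound. He estimates the statistical distance from the uniform distribution, so his result concerns output alphabets small enough for the output to be nearly uniform, and he discards the letters of large probability. Working with the entropy itself allows all alphabet sizes and lets us keep those letters. To handle them we split a sequence into an $\ell^1$ part and an $\ell^2$ part, a device familiar from Rademacher sums \cite{MS90}. Bounded differences were applied to empirical entropy in \cite{AK01}. The exponential moment bound used for the third observation is a standard tool of the information-spectrum method \cite{Ha03}.

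\section{The information function and its mean fluctuation}

All random variables take finitely many values. For such a variable $U$ we write $\PP_U$ for its distribution and $s(U)$ for its support. We regard the information function $\ic_U=-\ln\PP_U(U)$ as a random variable. The entropy and the mean fluctuation of $U$ are
$$H(U)=\EE\,\ic_U,\qquad M(U)=\EE\,|\ic_U-H(U)|.$$
The positive and negative parts of a centred variable have the same mean, so
\begin{equation}\label{eq:half}
M(U)=2\,\EE\,(\ic_U-H(U))^+.
\end{equation}

\section{Encodings of multivariate random variables}

We use the notation of \cite{Ku20}. Let $\hat k=\{1,\dots,k\}$ and let $X=(X_i)_{i\leq k}$, where $X_i$ takes values in a finite set $\ac_i$. For $I\subset\hat k$ put $X_I=(X_i)_{i\in I}$; the variable $X_\emptyset$ is constant. The entropy profile and the maximal mean fluctuation of $X$ are
$$\vec H(X)=(H(X_I))_{I\subset\hat k},\qquad M'(X)=\max_{I\subset\hat k}M(X_I).$$

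Fix $0\leq\ell\leq k$ and non-empty finite alphabets $\bc=(\bc_i)_{i\leq\ell}$. An encoding is a family $f=(f_i)_{i\leq\ell}$ of maps $f_i:\ac_i\to\bc_i$. It acts by
$$f(x_1,\dots,x_k)=(f_1(x_1),\dots,f_\ell(x_\ell),x_{\ell+1},\dots,x_k).$$
The set of all encodings is $\ec_\ell$. The profile of the alphabets, and the convolution of vectors $u$ and $v$ indexed by the subsets of $\hat k$ and of $\hat\ell$, are given by
$$\vec H(\bc)_J=\sum_{i\in J}\ln|\bc_i|,\qquad (u*v)_I=\min_{J\subset I\cap\hat\ell}(u_{I\setminus J}+v_J).$$

\begin{thm}[Kupsa]\label{thm:kupsa}
Let $k\geq1$, $0\leq\ell\leq k$, $0<\eps\leq1$ and $\delta=(\eps/121)^{2^\ell}$. Let $H$ be a number such that
$$H\geq\frac{2\ln2}{\delta},\qquad H\geq\frac{M'(X)}{\delta}.$$
Then the inequalities
$$M'(f(X))\leq\eps H,\qquad \bigl\lVert\vec H(f(X))-\vec H(X)*\vec H(\bc)\bigr\rVert_{\max}\leq\eps H$$
hold for a proportion at least
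$$1-\ell\,2^{k-1}\exp\Bigl(-\frac{\ln2}{2}e^{\delta H}+\vec H(\bc)_{\hat\ell}+2H\Bigr)$$
of the encodings $f\in\ec_\ell$.
\end{thm}

This is \cite[Theorem 2]{Ku20} without its further assumption $H>H(X_\ell)$. We obtain it by putting $t=\delta H$ in the following estimate.

\begin{thm}\label{thm:sharp}
Let $1\leq\ell\leq k$, $t\geq1$ and $\Delta=2^\ell M'(X)+\ell(2t+3)$. Then the inequalities
$$M'(f(X))\leq2\Delta+M'(X)+2,\qquad \bigl\lVert\vec H(f(X))-\vec H(X)*\vec H(\bc)\bigr\rVert_{\max}\leq\Delta$$
hold for a proportion at least $1-2^k\exp(-2e^t)$ of the encodings $f\in\ec_\ell$.
\end{thm}

Neither the errors nor the exceptional proportion involve the entropy of the source or the sizes of the alphabets. Both theorems are proved in Section \ref{sec:proofs}. The proof shows that Theorem \ref{thm:kupsa} remains true for every positive $\delta\leq\eps/(9\cdot2^\ell)$.

\section{Asymptotic version}\label{sec:asymptotic}

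Now fix $1\leq\ell\leq k$. For each $n$, let a random vector $X\un=(X\un_i)_{i\leq k}$ and output alphabets $\bc\un=(\bc\un_i)_{i\leq\ell}$ be given, and let $\ec\un_\ell$ be the corresponding set of encodings.

\begin{thm}\label{thm:seq}
Suppose that $\vec H(X\un)/n\to h$, $M'(X\un)/n\to0$ and $\vec H(\bc\un)/n\to b$. Let $\eps>0$ and $\delta<\eps/(4\ell)$. For all large $n$, the inequalities
\begin{equation}\label{eq:asym}
\frac{M'(f(X\un))}{n}\leq\eps,\qquad \Bigl\lVert\frac{\vec H(f(X\un))}{n}-h*b\Bigr\rVert_{\max}\leq\eps
\end{equation}
hold for a proportion at least $1-\exp(-e^{\delta n})$ of the encodings $f\in\ec\un_\ell$.
\end{thm}

The proof is in Section \ref{sec:proofs}. We have left out the case $\ell=0$, where the only encoding is the identity and \eqref{eq:asym} holds for large $n$ by assumption.

Let us compare the range of $\delta$ with that in \cite[Theorems 3 and 6]{Ku20}. Those theorems assume $h_{\hat k}>0$ and are stated for $\delta<\delta_0$, where
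$$\delta_0=\Bigl(\frac{\min(\eps,h_{\hat k})}{121\,h_{\hat k}}\Bigr)^{2^\ell}\leq\frac{\eps}{121^{2^\ell}h_{\hat k}}.$$
Theorem \ref{thm:seq} covers this range whenever $h_{\hat k}\geq4\ell\cdot121^{-2^\ell}$, in particular whenever $h_{\hat k}\geq3\cdot10^{-4}$. For smaller entropy rates we do not claim the range $\delta<\delta_0$, and the example in the next section shows that it can be false. The reason is a missing factor. The argument in \cite{Ku20} applies Theorem \ref{thm:kupsa} with $H=H(X\un)\sim nh_{\hat k}$, so the range it yields is $\delta<h_{\hat k}\delta_0$. Theorem \ref{thm:seq} covers this corrected range in all cases.

\section{Ergodic sources and a.m.s. sources with ergodic mean}

Let $\XX=(X(n))_{n\geq1}$ be a process with values in $\prod_{i\leq k}\ac_i$, let $\mu$ be its distribution, and let $T$ be the shift on sequences. The process is asymptotically mean stationary (a.m.s.) if the limit
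$$\bar\mu(C)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\mu(T^{-j}C)$$
exists for every measurable set $C$. The stationary measure $\bar\mu$ is called its mean. Stationary ergodic processes and irreducible finite Markov chains are a.m.s. with ergodic mean. We view $X\un=(X(1),\dots,X(n))$ as a vector with $k$ coordinates, the $i$-th one taking values in $\ac_i^n$.

We use the entropy ergodic theorem of Gray and Kieffer (\cite{GK80}, see also \cite[Theorem 4.1]{Gr11}): for a finite-alphabet a.m.s. process with ergodic mean, $\frac1n\ic_{X\un}$ converges in $L^1$ to a constant.

\begin{thm}\label{thm:ams}
Let $\XX$ be a.m.s. with ergodic mean, let $1\leq\ell\leq k$, and suppose that $\vec H(\bc\un)/n\to b$. Then $h=\lim\vec H(X\un)/n$ exists. If $\eps>0$, $\delta<\eps/(4\ell)$ and $n$ is large, then \eqref{eq:asym} holds for a proportion at least $1-\exp(-e^{\delta n})$ of the encodings $f\in\ec\un_\ell$.
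\end{thm}

\begin{proof}
The projection onto the coordinates in $I\subset\hat k$ commutes with the shift. Hence the projected process is a.m.s., and its mean, being a factor of $\bar\mu$, is ergodic. So $\frac1n\ic_{X\un_I}$ converges in $L^1$ to a constant $h_I$. This gives $H(X\un_I)/n\to h_I$ and $M(X\un_I)/n\to0$, and Theorem \ref{thm:seq} applies.
\end{proof}

\begin{exa}
Let $k=\ell=1$ and let $\XX$ be a binary i.i.d. process of entropy rate $\eta=10^{-6}$. Take $\bc\un_1=\{0,1\}^n$ and $\eps=\eta/2$. Then $(h*b)_{\{1\}}=\eta$ and $\delta_0=242^{-2}>10^{-5}$.

The set $S_n$ of words of probability at least $e^{-2\eta n}$ has at most $e^{2\eta n}$ elements, and its probability tends to one by the law of large numbers. If $f$ sends all of $S_n$ to the zero word, then
$$H(f(X\un))\leq\ln2+\PP(X\un\notin S_n)\,n\ln2=o(n),$$
so $f$ violates \eqref{eq:asym} for large $n$. The proportion of these encodings is at least $\exp(-ne^{2\eta n}\ln2)$. For $\delta=10^{-5}<\delta_0$ this eventually exceeds $\exp(-e^{\delta n})$.
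\end{exa}

\section{Proofs of the theorems}\label{sec:proofs}

We write $\PP_f$ and $\EE_f$ for probability and expectation over a uniformly chosen $f\in\ec_\ell$. The \emph{entries} $f_i(a)$, $i\leq\ell$, $a\in\ac_i$, are then independent and uniform. The symbols $\PP$ and $\EE$ refer to the source, and $H(f(X))$ is always computed with $f$ fixed.

The three lemmas hold for all $0\leq\ell\leq k$ and concern only the whole vector $f(X)$. For $J\subset\hat\ell$ put $J^c=\hat k\setminus J$ and $\beta_J=\vec H(\bc)_J$, and let
$$w=\min_{J\subset\hat\ell}\bigl(H(X_{J^c})+\beta_J\bigr).$$

\begin{lem}\label{lem:mean}
We have $\EE_fH(f(X))\geq w-2^\ell M'(X)-\ell\ln2$.
\end{lem}

\begin{proof}
Put $D=\sum_{J\subset\hat\ell}|\ic_{X_{J^c}}-H(X_{J^c})|$. Then $\EE D\leq2^\ell M'(X)$, and $\ic_{X_{J^c}}+\beta_J\geq w-D$ for every $J\subset\hat\ell$.

Fix $x\in s(X)$ and evaluate all information functions at $X=x$. If $x'$ differs from $x$ exactly in the coordinates from $J$, then $\PP_f(f(x')=f(x))$ equals $e^{-\beta_J}$ when $J\subset\hat\ell$, and zero otherwise. These $x'$ agree with $x$ on $J^c$, so their total probability is at most $\exp(-\ic_{X_{J^c}})$. Hence
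$$\EE_f\,e^{-\ic_{f(X)}}=\sum_{x'}\PP_X(x')\,\PP_f\bigl(f(x')=f(x)\bigr)\leq\sum_{J\subset\hat\ell}e^{-\ic_{X_{J^c}}-\beta_J}\leq2^\ell e^{D-w}.$$
By Jensen's inequality, $\EE_f\,\ic_{f(X)}\geq w-D-\ell\ln2$. Now average over $x$.
\end{proof}

Next we need McDiarmid's inequality (\cite{McD89}, \cite[Theorem 3.1]{McD98}). Let $G$ be a real function of finitely many independent variables, and suppose that changing the $j$-th variable alone changes $G$ by at most $c_j$. If $u,v>0$ and $\sum_jc_j^2\leq v$, then $G$ falls below its mean by $u$ or more with probability at most $\exp(-2u^2/v)$.

\begin{lem}\label{lem:conc}
For every $t\geq1$,
$$\PP_f\bigl(H(f(X))<\EE_fH(f(X))-2\ell(t+1)\bigr)\leq\exp(-2e^t).$$
\end{lem}

\begin{proof}
For $\ell=0$ the event is empty, so let $\ell\geq1$. The function $F(f)=H(f(X))$ depends only on the entries $f_i(a)$ with $a\in s(X_i)$. For such an entry write $\PP(X_i=a)=p=e^{-r}$, and let $Z$ be the indicator of the event $X_i=a$. If $f$ and $g$ differ only in this entry, then $f(X)$ and $g(X)$ determine each other once $Z$ is known. Therefore
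$$|F(f)-F(g)|\leq H(Z)=pr-(1-p)\ln(1-p)\leq p(r+1)=:c_{i,a}.$$
Call the entry heavy if $r<t$, and light otherwise. The numbers $p$ sum to $\ell$ over all entries, and $e^{-r}(r+1)^2$ decreases for $r\geq1$. Thus
$$\sum_{\text{heavy}}c_{i,a}\leq\ell(t+1),\qquad \sum_{\text{light}}c_{i,a}^2\leq\ell e^{-t}(t+1)^2.$$

Let $G$ be the average of $F$ over the heavy entries. It is a function of the light entries, with the same mean as $F$ and the same bounds $c_{i,a}$ on its differences. The first sum gives $F\geq G-\ell(t+1)$. By the second sum and McDiarmid's inequality, $G\geq\EE_fF-\ell(t+1)$ except with probability at most $\exp(-2\ell e^t)$.
\end{proof}

The first assertion of the last lemma is the easy bound \cite[Proposition 1]{Ku20}, which comes out of the same computation as the second.

\begin{lem}\label{lem:fluct}
Every $f\in\ec_\ell$ satisfies $H(f(X))\leq w$ and
$$M(f(X))\leq2\bigl(w-H(f(X))\bigr)+M'(X)+2.$$
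\end{lem}

\begin{proof}
Let $J$ attain the minimum defining $w$. Put $Y=f(X)$, $U=X_{J^c}$, $V=(f_i(X_i))_{i\in J}$ and $\xi=\ic_Y-\ic_U-\beta_J$. Since $Y$ is a function of $(U,V)$, we have $\ic_Y\leq\ic_{(U,V)}$. Since $V$ takes at most $e^{\beta_J}$ values,
$$\EE\,e^\xi\leq e^{-\beta_J}\sum_{(u,v)\in s(U,V)}\PP_U(u)\leq1.$$
From $\xi\leq e^\xi-1$ we get $H(Y)-w=\EE\,\xi\leq0$, and from $\xi^+\leq e^\xi$ we get $\EE\,\xi^+\leq1$. Finally,
$$\ic_Y-H(Y)=(w-H(Y))+(\ic_U-H(U))+\xi.$$
Taking positive parts and using \eqref{eq:half} gives $\frac12M(Y)\leq w-H(Y)+\frac12M(U)+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix a non-empty $I\subset\hat k$. A uniform $f\in\ec_\ell$ induces a uniform encoding of the coordinates $I\cap\hat\ell$ of $X_I$, with output $f(X)_I$. We apply the lemmas to $X_I$. At most $\ell$ of its coordinates are encoded, $M'(X_I)\leq M'(X)$, and the number $w$ becomes $w_I=(\vec H(X)*\vec H(\bc))_I$. By Lemmas \ref{lem:mean} and \ref{lem:conc},
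$$w_I-H(f(X)_I)\leq2^\ell M'(X)+\ell\ln2+2\ell(t+1)\leq\Delta$$
except with probability at most $\exp(-2e^t)$. When this inequality holds, Lemma \ref{lem:fluct} gives $|w_I-H(f(X)_I)|\leq\Delta$ and $M(f(X)_I)\leq2\Delta+M'(X)+2$. For $I=\emptyset$ both left-hand sides vanish. A union bound over $I$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kupsa}]
We use only that $0<\delta\leq\eps/(9\cdot2^\ell)$, which holds because $\eps\leq1$ and $121^N\geq9N$ for $N=2^\ell$. If $\ell=0$, then $f(X)=X$, the convolution equals $\vec H(X)$, and $M'(X)\leq\delta H\leq\eps H$.

If $\ell\geq1$, apply Theorem \ref{thm:sharp} with $t=\delta H$. By assumption $t\geq2\ln2>1$ and $t\geq M'(X)$, so
$$\Delta\leq2\Delta+M'(X)+2\leq(2^{\ell+1}+10\ell+3)\,t\leq9\cdot2^\ell\,t\leq\eps H.$$
The exceptional proportion is at most $2^k\exp(-2e^{\delta H})$. This is within the stated bound, since $2>\frac{\ln2}{2}$, $\vec H(\bc)_{\hat\ell}\geq0$ and $\ell e^{2H}\geq2$.
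\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
The assertion gets stronger as $\delta$ grows, so assume $\delta>0$. For large $n$, apply Theorem \ref{thm:sharp} to $X\un$ with $t=\delta n$. Its two error bounds, divided by $n$, tend to $4\ell\delta$ and $2\ell\delta$, both smaller than $\eps$. The convolution is continuous and positively homogeneous, so $\frac1n\bigl(\vec H(X\un)*\vec H(\bc\un)\bigr)\to h*b$. Hence, for large $n$, the proportion of the encodings that violate \eqref{eq:asym} is at most $2^k\exp(-2e^{\delta n})\leq\exp(-e^{\delta n})$.
\end{proof}

\end{document}
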